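\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cost}{\mathrm{COST}}

\begin{document}
\title{OPTIMAL COST OF FAST MULTIPOLE SCHEMES WITH DENSE OPERATORS ON SELF-SIMILAR SETS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We determine, up to constant factors, how cheap the fast multipole method (FMM) can be made on a self-similar set when its operators are applied as dense matrices. Any trees, bases, and interaction lists are allowed, provided that every pair of particles is accounted for exactly once. This includes the adaptive FMM, ${\cal H}$- and ${\cal H}^2$-matrices, and butterfly factorizations.

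Consider the kernel $|x-y|^{-s}$ with $s\ge1$, entrywise relative accuracy $\eps$, and a self-similar set in $\R^3$ of dimension $d$ satisfying the open set condition. The optimal cost for $N$ particles is of order $N\min\{N,(1+d\log(1/\eps))^\kappa\}$. The upper bound holds for every distribution of particles on the set. The lower bound holds with probability at least $0.99$ for independent particles drawn from its natural measure. The exponent $\kappa$ is the dimension of the affine hull of the set, lowered from 3 to 2 for the Coulomb kernel. For the triple products of Cantor sets studied by Pouransari and Darve, the constants are uniform over the whole range $0<d\le3$.

\section*{Key words}
Adaptive fast multipole method, fractal set, hierarchical matrix, numerical rank, lower bound

\section{Introduction}

The $N$-body problem of gravitation and electrostatics, like many problems in integral equations and interpolation, requires sums of the form
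\begin{equation}\label{sum}
f_i=\sum_{j\ne i}K(x_i-x_j)\,\sigma_j,\qquad K(z)=|z|^{-s},
\end{equation}
where $x_1,\dots,x_N\in\R^3$ are the particles and $\sigma_j$ their intensities. We assume $s\ge1$ throughout. The case $s=1$ is the Coulomb kernel. The FMM of Greengard and Rokhlin \cite{GR87} evaluates such sums to a fixed accuracy $\eps$ in ${\cal O}(N)$ operations. For the Coulomb kernel and uniform particles, the usual count is ${\cal O}(N\log^2(1/\eps))$ \cite{GR97}. The adaptive algorithm was introduced in \cite{CGR88}, and linear complexity for arbitrary distributions is treated in \cite{NKLW94,CK95,PD15}.

Pouransari and Darve \cite{PD15} asked how the cost depends on the dimension $d$ of a fractal set carrying the particles. They fixed the expansion order and optimized the subdividing threshold and the depth of the tree. Their heuristic model gives a cost proportional to $(3\sqrt2)^dN$, and they tested it on products of Cantor sets with $1\le d\le3$. In that model, lowering the dimension saves at most a factor $(3\sqrt2)^3<77$. Two questions remain.
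\begin{enumerate}
\item How much can be saved at a given accuracy if the clusters, expansions, and interaction lists are also adapted to the fractal?
\item For fractals other than Cantor products, does the dimension govern the cost?
\end{enumerate}

Theorem~\ref{main} answers both, for schemes that apply dense matrices and treat each pair once, and for random particles on self-similar sets with the open set condition. On Cantor products and for large $N$, the optimal cost per particle is of order $(1+d\log(1/\eps))^2$ for $s=1$ and $(1+d\log(1/\eps))^3$ for $s>1$, uniformly in $d$. Thus the saving is unbounded as $d$ and $\eps$ decrease, but it is only polynomial in $1/d$. For a fixed self-similar set, the power of $\log(1/\eps)$ depends only on the kernel and on whether the set spans a line, a plane, or the whole space.

Earlier results are mostly upper bounds. An ${\cal H}^2$-matrix of rank $r$ costs ${\cal O}(Nr)$ under regularity assumptions on its trees \cite{Borm10}. Engblom \cite{Eng11} optimized the separation of clusters against the expansion order in the plane. Singh and Ambikasaran \cite{SA25} bounded from above the rank of one interaction between random particles. In the other direction, Engquist and Zhao \cite{EZ18} bounded from below the rank of one high-frequency Helmholtz interaction, and Alman et al.\ \cite{ACSS20} proved conditional hardness in growing ambient dimension. A rank bound for one prescribed interaction does not bound the cost of a scheme that may choose other clusters after seeing the particles. We know of no earlier lower bound of order $N\log^2(1/\eps)$ for all ${\cal H}^2$-approximations of the Coulomb matrix, even for uniform random particles in a cube.

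In \S\ref{schemes}, we define the schemes and state the theorem. In \S\ref{upper}, we prove the upper bound by modifying the adaptive FMM. Along the way, the bound $1909N$ of \cite{PD15} on the number of multipole-to-local translations is replaced by the sharp bound $242N$. In \S\ref{analytic}, we show that an analytic function is rarely very small on a self-similar set. This is used in \S\ref{lower} to prove the lower bound. Consequences for the choice of parameters are given in \S\ref{parameters}.

\section{Adaptive fast multipole schemes}\label{schemes}

\begin{definition}[scheme]
A \emph{scheme} for $N$ particles is a finite directed acyclic graph with the following structure.
\begin{itemize}
\item Each vertex $v$ holds a vector of $k_v\ge1$ complex coefficients. There are $N$ \emph{inputs}, which have no incoming edges and hold the $\sigma_j$, and $N$ \emph{outputs}, which have no outgoing edges. Inputs and outputs have $k_v=1$.
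\item Each edge $u\to v$ carries a $k_v\times k_u$ matrix. The vector at a non-input vertex is the sum of the matrix-vector products along its incoming edges.
\item For $i\ne j$, there is exactly one path from input $j$ to output $i$.
\end{itemize}
Its cost is $\cost=\sum_{u\to v}k_uk_v$. The outputs form a vector $\tilde A\sigma$. The scheme is \emph{$\eps$-accurate} if
$$|\tilde A_{ij}-K(x_i-x_j)|\le\eps K(x_i-x_j)\qquad\text{for all }i\ne j.$$
\end{definition}

The graph and the matrices may depend on the positions in any way, and their construction is not charged. In the adaptive FMM, the vertices are the particles (P), the multipole expansions (M), and the local expansions (L). The edges are the operators P2M, M2M, M2L, P2L, M2P, P2P, L2L, and L2P. Treecodes, ${\cal H}$- and ${\cal H}^2$-matrices, and butterfly factorizations \cite{MB96} are schemes as well. An operator compressed by a singular value decomposition is a pair of consecutive edges. The cost gives no credit for applying an operator by a fast transform, and methods that split the kernel, such as Ewald summation, are not covered.

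\begin{definition}[self-similar set]
Let $\phi_1,\phi_2,\dots$ be finitely many, and at least two, similarities of $\R^3$ with ratios $0<b_i<1$. We assume the \emph{open set condition}: some nonempty bounded open set contains its images under the $\phi_i$, and these images are disjoint.
\begin{itemize}
\item $E$ is the nonempty compact set with $E=\bigcup_i\phi_i(E)$. Its dimension $d$ solves $\sum_ib_i^d=1$.
\item For a word $w=i_1\dots i_k$, let $\phi_w=\phi_{i_1}\circ\dots\circ\phi_{i_k}$, let $b_w$ be its ratio, and let $p_w=b_w^d$.
\item An \emph{address} is an infinite word. It determines the point $\bigcap_w\phi_w(E)$, where $w$ runs over its prefixes. The \emph{natural measure} $\mu$ is the law of this point when the letters are independent with probabilities $p_i$.
\item $D\in\{1,2,3\}$ is the dimension of the affine hull of $E$. We put $\kappa=2$ if $(D,s)=(3,1)$, and $\kappa=D$ otherwise.
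\end{itemize}
\end{definition}

\begin{example}[Cantor products]
For $0\le\gamma<1$, let ${\cal C}_\gamma\subseteq[0,1]$ be obtained by repeatedly removing the middle fraction $\gamma$ of each interval. The set ${\cal C}_\gamma^3$ has eight maps of ratio $b=(1-\gamma)/2$. Here $D=3$, and $d=\log8/\log(1/b)$ takes every value in $(0,3]$. The case $\gamma=0$ is the cube with the uniform measure.
\end{example}

\begin{theorem}[optimal cost]\label{main}
Let $s\ge1$, let $E$ be a self-similar set with the open set condition, and let $N\ge2$ and $0<\eps\le1/2$. Put
$$R=\bigl(1+d\log(1/\eps)\bigr)^\kappa .$$
\begin{enumerate}
\item[(a)] Any $N$ distinct points of $E$ admit an $\eps$-accurate scheme with $\cost\le CN\min(N,R)$.
\item[(b)] If the $N$ points are drawn independently from $\mu$, then with probability at least $0.99$ every $\eps$-accurate scheme has $\cost\ge cN\min(N,R)$.
\end{enumerate}
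The constants $c,C>0$ depend only on $s$ and the maps $\phi_i$. For $E={\cal C}_\gamma^3$, they depend only on $s$.
\end{theorem}

We identify the affine hull of $E$ with $\R^D$, which the $\phi_i$ preserve, and normalize so that $0\in E$ and $\operatorname{diam}E=1$. The maps $\phi_i$ extend to similarities of $\C^D$. By \cite{Hut81},
\begin{equation}\label{regular}
\mu(B(x,\rho))\le C\rho^d\quad(x\in\R^D,\ \rho>0),\qquad
\mu(B(x,\rho))\ge c\rho^d\quad(x\in E,\ 0<\rho\le1).
\end{equation}
For Cantor products these constants are absolute, since generation $j$ consists of cubes with disjoint interiors, relative side $b^j$, and mass $(b^j)^d=8^{-j}$.

Lengths and accuracies will be measured in powers of
$$L=8^{1/d}\ge2,\qquad\text{with}\quad \eps=L^{-q}.$$
Thus $R$ is comparable to $(1+q)^\kappa$. Any constant is at most $L^C$, and a ratio of lengths $L^C$ corresponds to a bounded ratio of masses $8^C$. From now on, $c$ and $C$ may change from line to line. Outside \S\ref{analytic}, they depend only on $s$, on $\min_ip_i$, and on the constants in \eqref{regular} and Lemma~\ref{small}. This gives the uniformity in $\gamma$.

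Let $\Pi_\ell$ be the space of complex polynomials of degree less than $\ell$ in $D$ variables, required to be harmonic when $(D,s)=(3,1)$. It is invariant under translations and under $z\mapsto-z$, and $\dim\Pi_\ell\le\ell^\kappa$. For complex arguments we put $K(z)=(z\cdot z)^{-s/2}$, with the principal branch.

\begin{lemma}[expansion]\label{taylor}
Let $0\ne v\in\R^D$. The function $K(v+\zeta)$ is holomorphic and bounded by $C|v|^{-s}$ for $|\zeta|\le|v|/4$. Its Taylor polynomial $P$ of degree less than $\ell$ lies in $\Pi_\ell$, and
$$|K(v+\zeta)-P(\zeta)|\le C|v|^{-s}(4|\zeta|/|v|)^\ell\qquad\text{for }|\zeta|\le|v|/8.$$
\end{lemma}
\begin{proof}
For $|\zeta|\le|v|/4$, the number $(v+\zeta)\cdot(v+\zeta)$ is within $\frac9{16}|v|^2$ of $|v|^2$. This gives the first claim. Cauchy's estimate on the complex line through $\zeta$ gives the error bound. The homogeneous parts of a harmonic function are harmonic.
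\end{proof}

\section{Proof of the upper bound}\label{upper}

We make two changes to the adaptive FMM. The vicinity of a cell is widened, which lowers the expansion order. Expansions are formed only for groups with more particles than coefficients.

Enclose $E$ in a fixed cube of side 4, and subdivide it indefinitely into an octree of half-open cells. Let $|Q|$ be the number of particles in a cell $Q$. The cell is \emph{occupied} if $|Q|\ge1$.

\begin{definition}[neighbors and M2L pairs]
Fix an integer $\Lambda_0\ge1$. Two cells of the same depth are \emph{neighbors} if their integer coordinates differ by at most $\Lambda_0$ in each direction. An \emph{M2L pair} is an ordered pair of occupied cells of the same depth that are not neighbors, but whose parents are.
\end{definition}

Parents of neighbors are neighbors. Hence each ordered pair of distinct particles lies in exactly one M2L pair.

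\begin{lemma}[number of M2L pairs]\label{pairs}
If each occupied cell has at most $\Delta$ occupied neighbors, itself included, then there are at most $(9\Delta-1)(N-1)$ M2L pairs.
\end{lemma}
\begin{proof}
Let $\chi(Q)\le8$ be the number of occupied children of $Q$, so that $\sum_Q(\chi(Q)-1)=N-1$ over occupied cells. An ordered pair $(Q,Q')$ of occupied neighbors has $\chi(Q)\chi(Q')$ pairs of occupied children. Each of these is a pair of neighbors or an M2L pair. There is one pair of occupied neighbors at depth 0, and there are $N$ at all large depths. Summing over depths, the number $V$ of M2L pairs satisfies
\begin{equation}\label{identity}
V+N-1=\sum_{(Q,Q')}\bigl(\chi(Q)\chi(Q')-1\bigr)\le\Delta\sum_Q\bigl(\chi(Q)^2-1\bigr)\le9\Delta(N-1).
\end{equation}
The first inequality uses $2\chi\chi'\le\chi^2+\chi'^2$, and the second uses $\chi+1\le9$.
\end{proof}

\begin{remark}
The usual FMM has $\Lambda_0=1$ and $\Delta=27$, so $V\le242(N-1)$ for any particles in a cube. The constant is sharp. With one particle in each of the $N=8^j$ cells of depth $j$, the first sum in \eqref{identity} is at least $63\sum_{i<j}(3\cdot2^i-2)^3=(243-o(1))N$.
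\end{remark}

We now take $\Lambda_0=\lceil16L\rceil$. Consider the occupied neighbors of a cell of side $\rho$, and center a ball of radius $\rho/4$ at one particle in each. These balls have bounded overlap and lie in a ball of radius $C\Lambda_0\rho$. By \eqref{regular}, $\Delta\le C\Lambda_0^d\le C$ for every finite subset of $E$.

Let $(Q,Q')$ be an M2L pair of side $\rho$, and let $v$ be the difference of a particle of $Q$ and a particle of $Q'$. Then $|v|\ge\Lambda_0\rho$, and $|x-y-v|\le4\rho$ on $Q\times Q'$. By Lemma~\ref{taylor}, the polynomial
\begin{equation}\label{poly}
P(x-y-v)\in\Pi_\ell\otimes\Pi_\ell
\end{equation}
approximates $K(x-y)$ at these particles with relative error $CL^{-\ell}$. This is at most $\eps$ for some $\ell\le q+C$. Put $r=\dim\Pi_\ell\le CR$.

\begin{definition}[groups]
Each occupied cell receives a list of \emph{items} that partitions its particles. An item is a particle or a \emph{group}.
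\begin{itemize}
\item If $|Q|=1$, the list consists of that particle.
\item Otherwise, concatenate the lists of the children. If the result contains at least two groups, or more than $r$ individual particles, replace all its items by one new group. The replaced items are the \emph{members} of this group.
\end{itemize}
Each group has $r$ multipole coefficients, the moments of its intensities against a basis of $\Pi_\ell$. It also has $r$ local coefficients, which describe an element of $\Pi_\ell$.
\end{definition}

Members are joined to their group by P2M and M2M edges, and in the reverse direction by L2P and L2L edges. These operations are exact. For every M2L pair $(Q,Q')$, join each item of $Q'$, as a source, to each item of $Q$, as a target, by the matrix representing \eqref{poly}.

A path from input $j$ to output $i$ uses exactly one edge of the latter kind. That edge belongs to the unique M2L pair containing $(x_i,x_j)$, and joins the unique items containing these particles. We therefore have an $\eps$-accurate scheme.

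\begin{lemma}[P2M, M2M, L2L \& L2P]
These edges cost at most $6Nr$ in total.
\end{lemma}
\begin{proof}
At most $N/r$ groups have more than $r$ individual particles as members. The others have at least two groups as members. Since the groups form a forest, there are at most $2N/r$ of them. Each item is a member of at most one group, so each direction costs at most $Nr+(2N/r)r^2$.
\end{proof}

\begin{lemma}[M2L, M2P, P2L \& P2P]
These edges cost at most $CNr$ in total.
\end{lemma}
\begin{proof}
A list has at most one group and at most $r$ individual particles, and a group contains more than $r$ particles. Hence the pair $(Q,Q')$ costs at most $4\min(|Q|,r)\min(|Q'|,r)$.

We use the sampling argument of Clarkson and Shor \cite{CS89}. Retain each particle independently with probability $1/r$. A cell remains occupied with probability at least $\min(|Q|,r)/(2r)$, and disjoint cells do so independently. An M2L pair whose cells remain occupied is an M2L pair of the sample. Taking expectations in Lemma~\ref{pairs} gives
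\[
\sum_{(Q,Q')}\frac{\min(|Q|,r)\min(|Q'|,r)}{4r^2}\le\frac{9\Delta N}{r}.\qedhere
\]
\end{proof}

Direct summation costs less than $N^2$, so Theorem~\ref{main}(a) follows.

\section{Analytic functions and fractal sets}\label{analytic}

The lower bound needs an inequality of Remez type: a random point of $E$ should detect an analytic function that is not small near $E$. For earlier inequalities on regular sets with $d>D-1$, and on products of such sets, see \cite{BB06}. We prove the version needed here, in which $d$ may be small. Let $\B$ be the closed unit ball of $\C^D$.

\begin{lemma}[small values]\label{small}
There is a ball $\Omega=L^{C_0}\B$, with $C_0\ge1$, that has the following property. If $f$ is holomorphic near $\Omega$, $|f|\le1$ on $\Omega$, and $\max_\B|f|\ge L^{-h}$ with $h\ge1$, then
$$\mu\{|f|<L^{-\lambda h}\}\le C\exp(-c\lambda^{1/3})\qquad(\lambda\ge1).$$
The constants $C_0,C,c$ depend only on the $\phi_i$. They are absolute for Cantor products.
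\end{lemma}

\begin{proof}[Proof for Cantor products]
Here $\mu=\nu\otimes\nu\otimes\nu$, where $\nu$ is supported in $[0,1]$ and gives mass at most $C\rho^{d/3}$ to intervals of length $\rho$. Consequently $\int|x-a|^{-d/6}\,d\nu(x)\le C$ for every $a\in\C$.

Let $g$ be holomorphic with $|g|\le1$ on $|z-z_0|\le8L$, where $|z_0|\le1$ and $|g(z_0)|\ge L^{-h}$. By Jensen's formula, $g$ has $n\le h$ zeros $a_j$ in $|z-z_0|<8$. Divide $g$ by their Blaschke product for this smaller disc, and apply Harnack's inequality to the logarithm of the modulus of the quotient. This gives
$$|g(x)|\ge L^{-2h}\prod_{j=1}^n\frac{|x-a_j|}{10}\qquad(0\le x\le1).$$
Since $n\le h$ and $L^d=8$, H\"older's inequality yields $\int|g|^{-d/(6h)}d\nu\le C$. Hence $\nu\{|g|<L^{-uh}\}\le C2^{-u/2}$.

Take $C_0=5$. Start at a point of $\B$ where $|f|\ge L^{-h}$, and replace its three coordinates in turn by independent samples from $\nu$. Apply the last estimate with $u=\lambda^{1/3}$, and with $h$, $uh$, $u^2h$ in the three steps.
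\end{proof}

\begin{proof}[Proof in general]
Put $\rho_1=2/(1-\max_ib_i)$, and let $U_1,U_2\subset\C^D$ be the open balls about 0 of radii $\rho_1$ and $2\rho_1$. Every $\phi_i$ maps $\overline{U_j}$ into $U_j$. Choose $\Omega\supset U_2$. Define
$$\omega(u)=\sup_{U_2}u-\sup_{U_1}u,\qquad
{\cal F}=\{u\text{ plurisubharmonic on }U_2:\ u\le0,\ \sup_{U_1}u\ge-1\}.$$
Let $M(x,\rho)$ be the supremum of $u$ on the complex ball of center $x$ and radius $\rho$. We use the following facts; see \cite{Hor94} for the first two.
\begin{itemize}
\item ${\cal F}$ is compact in $L^1_{\rm loc}(U_2)$. The supremum over a fixed ball with closure in $U_2$ is continuous on ${\cal F}$, by Hartogs' lemma.
\item $M(x,\rho)$ is nondecreasing and convex in $\log\rho$. Its limiting slope as $\rho\to0$ is the Lelong number of $u$ at $x$.
\item The points with positive Lelong number lie in a countable union of proper analytic subsets of $U_2$ (Siu's theorem \cite{Siu74}).
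\end{itemize}
We claim that every $u\in{\cal F}$ satisfies:
\begin{enumerate}
\item[(i)] $\sup_{\phi_i(U_2)}u\ge-C$ for every letter $i$;
\item[(ii)] $\omega(u\circ\phi_w)\le C$ for every word $w$;
\item[(iii)] $\sum_{|w|=k}p_w\,\omega(u\circ\phi_w)<1/2$ for some $k=k(u)$ with $1\le k\le C$.
\end{enumerate}
Compactness gives (i), and also $M(x,1/2)\ge-C$ for $x\in E$. With $x=\phi_w(0)$ and $\rho=\rho_1b_w$, we have $\omega(u\circ\phi_w)=M(x,2\rho)-M(x,\rho)$. This is at most $-M(x,1/2)$, by monotonicity if $\rho\ge1/2$ and by convexity otherwise. This proves (ii).

For (iii), let $w_k$ be the prefix of length $k$ of a random address, and let $x$ be its point. First, $\mu$ vanishes on every smooth hypersurface $\Sigma\subset\R^D$ (compare \cite{Mat82}). Otherwise, martingale convergence gives an address with $x\in\Sigma$ and $\mu(\phi_{w_k}^{-1}\Sigma)\to1$. Since $\Sigma$ has a tangent plane at $x$, the set $E\cap\phi_{w_k}^{-1}\Sigma$ is within $o(1)$ of a hyperplane meeting $E$. A subsequential limit of these hyperplanes has full measure, which contradicts the definition of $D$.

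The real points of a proper analytic set lie locally in the zero set of a nonzero real analytic function $F$. This zero set is covered by the countably many hypersurfaces $\{\partial^{\bf j}F=0,\ \nabla\partial^{\bf j}F\ne0\}$. Thus the Lelong number at $x$ is almost surely zero, and then
$$\omega(u\circ\phi_{w_k})\le M\bigl(x,(2\rho_1+1)b_{w_k}\bigr)-M\bigl(x,(\rho_1-1)b_{w_k}\bigr)\longrightarrow0 .$$
By (ii) and dominated convergence, the inequality in (iii) holds for some $k\ge1$. For each $k$ it defines an open subset of ${\cal F}$. Compactness now proves (iii).

Put $Y_k=-\sup_{\phi_{w_k}(U_2)}u$. Then $Y_0\le1$, and $Y_k$ increases to $Y_\infty=-u(x)$ by upper semicontinuity. Each $u\circ\phi_w$ is either constant, or belongs to ${\cal F}$ after subtracting its supremum and dividing by $\omega(u\circ\phi_w)$. Hence (i) and (ii) give
$$Y_{k+1}-Y_k\le C\omega(u\circ\phi_{w_k})\le C.$$
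Divide the steps after time $k$ into stages, with lengths supplied by (iii). A stage starting at $w$ raises $Y$ by at most $C\omega(u\circ\phi_w)$, and at least halves $\omega$ in conditional expectation. Summing the geometric series gives $\mathbb E(Y_\infty-Y_k\mid w_k)\le C$.

As in the John--Nirenberg lemma, apply Markov's inequality at the successive times when $Y$ passes $1+3Cj$. Each next level is passed with conditional probability at most $1/2$. Thus $\mu\{u<-\lambda\}\le Ce^{-c\lambda}$. Finally, take $u=h^{-1}\log_L|f|$.
\end{proof}

\section{Proof of the lower bound}\label{lower}

We select about $N/t$ blocks, each with $t$ sources and $t$ targets, where $t$ is a small multiple of $\min(N,R)$. We then show that each block forces a cost $ct^2$. The main difficulty is that one vertex of a scheme may serve many blocks. Lemma~\ref{rank} shows that such a vertex must be correspondingly large.

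\subsection{Blocks and windows}

Let $t$ be an integer with $t_0\le t\le cN$, where $t_0$ is a sufficiently large constant.

Choose two points of $E$ at distance 1, and an address for each. Let $\alpha,\beta$ be the shortest prefixes of these addresses with ratio at most $L^{-C_0}/100$. Then $p_\alpha,p_\beta\ge c$. The complex balls $\phi_\alpha(\Omega)$ and $\phi_\beta(\Omega)$ have radius at most $1/100$, and their centers are points of $E$ at distance at least $0.9$.

Put $\theta=Ct/N<1$. Consider the words $w$ with $p_w\le\theta$ that have no shorter prefix with this property. Their masses sum to 1 and are at least $c\theta$. Choose the constant in $\theta$ so that $Np_wp_\alpha\ge2t$ and $Np_wp_\beta\ge2t$.

Relative accuracy is invariant under dilation, so we dilate space by $\theta^{-1/d}$. The maps $\psi_w=\theta^{-1/d}\phi_w$ have ratios in $[L^{-C},1]$. By \eqref{regular}, a ball of radius $\rho\ge1$ contains at most $C\rho^d$ of the \emph{base points} $\psi_w(0)$.

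\begin{definition}[blocks and windows]
Let $\Lambda=L^{C_1}\ge32$, with $C_1$ fixed after Lemma~\ref{separated}, and let $g=\log^7t$.
\begin{itemize}
\item Choose a maximal family of the above words with $\Lambda$-separated base points. Tile $\R^D$ by cubes of side $L^g$, and classify the cubes by the parities of their coordinates. Retain the class containing the most chosen base points. The retained words are the \emph{blocks}.
\item A \emph{window} is the set of blocks whose base points lie in one cube.
\item A block $a$ with word $w$ has base point $z_a$, \emph{target map} $\psi_w\circ\phi_\alpha$, and \emph{source map} $\psi_w\circ\phi_\beta$.
\item Its \emph{targets} are the first $t$ particles whose addresses begin with $w\alpha$. Its \emph{sources} are the first $t$ whose addresses begin with $w\beta$. If there are too few, we add independent fictitious particles with these prefixes and call the block \emph{deficient}.
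\end{itemize}
\end{definition}

There are at least $cN/t$ blocks. A window has at most $C8^g$ blocks, and base points in different windows are $L^g$-separated. By Chernoff's bound, a block is deficient with probability at most $2e^{-t/4}$. The selected sources and targets are independent, and their laws are the images of $\mu$ under the source and target maps.

Both images of $\Omega$ in block $a$ lie within distance 2 of $z_a$. By Lemma~\ref{taylor}, $K(x-y)$ is holomorphic and
\begin{equation}\label{bounded}
|K(x-y)|\le L^{C}
\end{equation}
when $x$ lies in any target image of $\Omega$ and $y$ lies in any source image.

\subsection{Rank of the kernel}

\begin{definition}[probes and numerical rank]
A \emph{target probe} or \emph{source probe} of a block is a complex measure of total variation at most 1 on the corresponding image of $\B$. Particles are probes, as point masses. For families $T,S$ of target and source probes, $K(T,S)$ is the matrix of integrals of $K(x-y)$ against their products. We write $\rk_hA$ for the number of singular values of $A$ that are at least $L^{-h}$.
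\end{definition}

Passing to a submatrix cannot increase $\rk_h$. If $\|A-A'\|<L^{-h}$, then $\operatorname{rank}A'\ge\rk_hA$.

\begin{lemma}[one block]\label{one}
For every $\ell\ge1$, each block has families $T,S$ of $\ell^\kappa$ probes with $\rk_{C\ell}K(T,S)=\ell^\kappa$. The constant does not depend on $\Lambda$.
\end{lemma}
\begin{proof}
Let $x_0,y_0$ be the centers of the target and source balls. Choose orthonormal vectors $e_1,\dots,e_\kappa\in\R^D$ with $x_0-y_0=\delta e_1$, where $0<\delta\le1$. For $v=(v_1,v')\in\R^\kappa$ with $v_1>0$, Riesz's formula \cite{Riesz49} reads
$$|v|^{-s}=c_{s,\kappa}\int_{\eta_1>|\eta'|}e^{-\eta_1v_1+\mathrm i\eta'\cdot v'}\,W(\eta)\,d\eta,\qquad W(\eta)=(\eta_1^2-|\eta'|^2)^{(s-\kappa)/2},$$
with $c_{s,\kappa}>0$. It holds for $s>\max(0,\kappa-2)$, which the definition of $\kappa$ guarantees.

Let $\rho\ge L^{-C}$ be half the smaller ratio of the two maps of the block. By Cauchy's formula on a torus, the functionals $\rho^{|\bf j|}\partial^{\bf j}/{\bf j}!$ at $x_0$ and at $y_0$ are given by probes. Take ${\bf j}\in\{0,\dots,\ell-1\}^\kappa$. Up to row and column factors of modulus one, the resulting matrix has entries
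$$c_{s,\kappa}\,\delta^{-s}(\rho/\delta)^{|{\bf j}|+|{\bf k}|}G_{\bf jk},\qquad
G_{\bf jk}=\int_{\eta_1>|\eta'|}\frac{\eta^{\bf j}}{{\bf j}!}\,\frac{\eta^{\bf k}}{{\bf k}!}\,e^{-\eta_1}W(\eta)\,d\eta .$$
Restrict the integral defining the quadratic form of $G$ to $\eta=\ell\xi$, with $\xi$ in a fixed closed cube $Q_0$ inside the cone. For every vector $u$,
$$u^*Gu\ge e^{-C\ell}\int_{Q_0}\Bigl|\sum_{\bf j}u_{\bf j}\frac{\ell^{|\bf j|}}{{\bf j}!}\xi^{\bf j}\Bigr|^2d\xi\ge e^{-C'\ell}|u|^2 .$$
The last step uses $\ell^{|\bf j|}\ge{\bf j}!$. It also uses that the coefficient norm of such a polynomial is at most $e^{C\ell}$ times its $L^2(Q_0)$ norm, as is seen by expanding in Legendre polynomials. The diagonal scalings lose at most another factor $L^{C\ell}$.
\end{proof}

\begin{lemma}[separated blocks]\label{separated}
Consider blocks with $\rho$-separated base points, where $\rho\ge32$. In each block $a$, let $T_a,S_a$ be families of at most $n$ probes. Suppose that, for integers $\ell_a\ge4$ and a sufficiently large constant $C$,
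$$\rk_{h_a}K(T_a,S_a)\ge r_a\ge2\ell_a^\kappa,\qquad Cn(16/\rho)^{\ell_a}\le L^{-h_a}.$$
Then $\rk_{1+\max h_a}K(\bigcup T_a,\bigcup S_a)\ge\frac12\sum_ar_a$.
\end{lemma}
\begin{proof}
Write $K_{a'a}=K(T_{a'},S_a)$. On a subspace of dimension at least $r_a$ we have $|K_{aa}u|\ge L^{-h_a}|u|$. Within it, require that the combination of source probes with weights $u$ annihilate $\Pi_{\ell_a}$. This leaves a subspace $V_a$ of dimension at least $r_a/2$.

For $u\in V_a$ and $a'\ne a$, apply Lemma~\ref{taylor} with $v=z_{a'}-z_a$ and $|\zeta|\le4$. The Taylor polynomial contributes nothing, so
$$|K_{a'a}u|\le C'n(16/|v|)^{\ell_a}|u|\le\frac{C'}{C}\,(\rho/|v|)^4\,|K_{aa}u| .$$
For $\rho$-separated points of $\R^3$, the sums $\sum_{a'\ne a}(\rho/|z_{a'}-z_a|)^4$ are bounded by an absolute constant. By Schur's test, for large $C$ and $u\in\bigoplus V_a$, the off-diagonal part of $Ku$ has at most half the norm of the diagonal part. Hence $|Ku|\ge\frac12L^{-\max h_a}|u|$ on this space.
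\end{proof}

Apply Lemma~\ref{one} with $2\ell$ in place of $\ell$, and then Lemma~\ref{separated} with $\ell_a=\ell$ and $\rho=\Lambda$. We fix $C_1$ so large that its hypothesis holds for all $\ell\ge4$. Thus any $n$ blocks have $r=(2\ell)^\kappa$ probes of each kind per block such that
\begin{equation}\label{ideal}
\rk_{C\ell}K(T,S)\ge nr/2 .
\end{equation}

\subsection{Rank at random particles}

We next replace probes by particles. The failure probability has to be small enough for a union bound over all the subsets that a scheme could choose.

\begin{lemma}[sampling]\label{sampling}
Let $S$ consist of $r$ source probes in each of $n$ blocks, and let $T$ be a fixed family of target probes. Let $h\ge1$ be such that $|T|$, $|S|$, and the bound in \eqref{bounded} are at most $L^h$. Suppose that $\rk_hK(T,S)\ge\eta nr$, where $0<\eta\le1$.

Let $S'$ consist of $m$ independent random sources in each of these blocks, with $1\le m\le\eta r/2$. Then, for $\lambda\ge C$,
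$$\mathbb P\bigl\{\rk_{10\lambda h}K(T,S')<\eta nm/8\bigr\}\le\exp(-cnm\lambda^{1/3}).$$
Here the constants also depend on a lower bound for $\eta$. The same holds with sources and targets exchanged.
\end{lemma}
\begin{proof}
Let $F(y)$ be the column $K(T,y)$, so that $|F|\le L^{3h/2}$. Reveal the $nm$ sources one at a time, and let $U$ be the span of the columns revealed so far. Call a block \emph{live} if $\operatorname{dist}(F(y),U)>L^{-2h}$ for some $y$ in its source image of $\B$.

Suppose that $n'$ blocks are live at the end. The probe columns of all other blocks are within $L^{-2h}$ of $U$. Projecting them onto $U$ changes $K(T,S)$ by less than $L^{-h}$ in norm. Thus $\eta nr\le nm+n'r$, and $n'\ge\eta n/2$. These blocks were live throughout. Hence at least $\eta nm/2$ steps take place in a live block.

At such a step, choose a unit vector $e\perp U$ with $|\langle F(y),e\rangle|>L^{-2h}$ somewhere in the source image of $\B$. Apply Lemma~\ref{small}, with $4h$ in place of $h$, to $L^{-2h}\langle F,e\rangle$ composed with the source map. The new column is at distance at least $L^{-4\lambda h}$ from $U$, except with conditional probability at most $\pi=C\exp(-c\lambda^{1/3})$. The probability of at least $\eta nm/4$ such exceptions is at most $2^{nm}\pi^{\eta nm/4}$. For large $\lambda$ this has the required form.

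Otherwise there are $j\ge\eta nm/4$ columns, each at distance at least $L^{-4\lambda h}$ from the span of the earlier ones. The product of the singular values of these $j$ columns is at least $L^{-4\lambda hj}$, and each singular value is at most $L^{2h}$. If half of them were below $L^{-10\lambda h}$, the product would be below $L^{-5\lambda hj+hj}\le L^{-4\lambda hj}$. So at least $j/2$ of them are at least $L^{-10\lambda h}$.
\end{proof}

\begin{corollary}\label{fixed}
Fix $n$ blocks and $32\le m\le t$. In each block, fix the labels of $m$ targets and $m$ sources, and let $T',S'$ be the resulting sets. There is a constant $0<c_0\le1$ such that, for $\lambda\ge C$,
$$\rk_{C\lambda^2(m^{1/\kappa}+\log n)}K(T',S')\ge c_0nm$$
except with probability $2\exp(-cnm\lambda^{1/3})$.
\end{corollary}
\begin{proof}
Take $\ell=\lceil4m^{1/\kappa}\rceil$ in \eqref{ideal}, so that $4m\le r\le1000m$. Put $h=C(m^{1/\kappa}+\log n)$. Lemma~\ref{sampling} with $\eta=1/2$ gives $\rk_{10\lambda h}K(T,S')\ge nm/16$, outside its exceptional event. Condition on $S'$, and apply the lemma to the targets. This time use $10\lambda h$ in place of $h$, take $\eta=m/(16r)$, and sample $\lfloor m/32\rfloor$ targets per block.
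\end{proof}

\begin{definition}[good block]
Put $\tau_m=\log(et/m)$ and $h(m)=Cm^{1/\kappa}\tau_m^6$. Put $H=Ct^{1/\kappa}$, with a constant so large that $H\ge h(m)$ for $1\le m\le t$. A block is \emph{good} if it is not deficient and the following hold for all $32\le m\le t$.
\begin{enumerate}
\item[(G1)] Any $m$ of its targets and $m$ of its sources give a matrix with $\rk_{h(m)}\ge c_0m$.
\item[(G2)] Any $n\ge1$ blocks of its window, with any $m$ targets and $m$ sources in each, give a matrix with $\rk_H\ge c_0nm$.
\end{enumerate}
\end{definition}

\begin{lemma}[most blocks are good]\label{good}
For suitable constants in this definition, at least half of the blocks are good with probability at least $1-C/t$.
\end{lemma}
\begin{proof}
For given $n$ and $m$, there are at most $\exp(Cng+2nm\tau_m)$ choices in (G2). Use Corollary~\ref{fixed} with $\lambda^{1/3}=C(\tau_m+g/m)$. The probability that any choice fails is at most $2\exp(-nm\tau_m)$. Since $m\tau_m\ge32\log(et/32)\ge2\log t$, the sum over $n$ and $m$ is at most $C/t$.

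The subscript of $\rk$ supplied by the corollary is at most
$$C(\tau_m+g/m)^6(m^{1/\kappa}+g).$$
If $m\ge g^\kappa$, this is at most $C\tau_m^6m^{1/\kappa}$. Otherwise it is at most $Cg^7$. Both quantities are at most $Ct^{1/\kappa}$, as (G2) requires.

For (G1), repeat the argument with $n=1$ and $\lambda^{1/3}=C\tau_m$, since there is no block to choose. Thus each block fails to be good with probability at most $C/t$. Markov's inequality completes the proof.
\end{proof}

The next lemma is deterministic. It places no restriction on the number of blocks involved.

\begin{lemma}[rank of an arbitrary interaction]\label{rank}
Suppose that $q\ge C_2t^{1/\kappa}$, for a sufficiently large constant $C_2$. Let $T,S$ be any sets of targets and sources from good blocks. Let $T_a,S_a$ be their parts in block $a$, and put $m_a=\min(|T_a|,|S_a|)$. If a matrix $A$ of rank $k$ approximates $K(T,S)$ with entrywise relative error $\eps$, then
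$$\sum_am_a^2\le Ck^2 .$$
\end{lemma}
\begin{proof}
Discard the blocks with $m_a=0$, and let $n\ge1$ be the number remaining.

First choose one target and one source in each block. In the resulting $n\times n$ submatrix of $A$, the diagonal entries have modulus at least $1/2$. Since $s\ge1$, the other entries have modulus at most $C/|z_a-z_{a'}|$. Scale the columns to obtain a matrix $A_0$ with unit diagonal. The $j$th nearest base point to $z_a$ is at distance at least $cj^{1/3}$, so $\|A_0\|_F^2\le Cn^{4/3}$. The trace inequality (compare \cite{Alon09}) gives $n^2=|\operatorname{tr}A_0|^2\le k\|A_0\|_F^2$. Therefore
\begin{equation}\label{trace}
n^{4/3}\le Ck^2 .
\end{equation}
If $n\ge t^6$, then $\sum m_a^2\le t^2n\le n^{4/3}$, and we are done. In any case, \eqref{trace} bounds the contribution of the blocks with $m_a<m_0$, where $m_0=\lceil128/c_0\rceil$.

We may therefore assume that $n<t^6$ and all $m_a\ge m_0$. By \eqref{bounded},
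$$\|A-K(T,S)\|\le\eps t^7L^C<L^{-H-1}$$
if $C_2$ is large. Hence $k$ is at least $\rk_{H+1}$ of every submatrix of $K(T,S)$.

For a window ${\cal W}$ containing a remaining block, let $m_{\cal W}$ be its largest $m_a$. By (G2), at most $k/(c_0m)$ of its blocks have $m_a\ge m$, for each $m\ge m_0$. Summing over $m=2^jm_0\le m_{\cal W}$ gives
\begin{equation}\label{within}
\sum_{a\in{\cal W}}m_a^2\le Ck\,m_{\cal W}.
\end{equation}

Now take a block with $m_a=m_{\cal W}$ from each such window. By (G1), we can apply Lemma~\ref{separated} with families of size at most $t$ and
$$\rho=L^g,\qquad r_a=c_0m_a,\qquad h_a=h(m_a),\qquad\ell_a=\lfloor(c_0m_a/2)^{1/\kappa}\rfloor\ge4 .$$
Indeed, $h_a\le C\ell_a\log^6t$ and $g=\log^7t$, so $Ct(16L^{-g})^{\ell_a}\le L^{-h_a}$ for $t\ge t_0$. We obtain $k\ge\frac12c_0\sum_{\cal W}m_{\cal W}$. Summing \eqref{within} over the windows finishes the proof.
\end{proof}

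\subsection{Counting the operations}

The final step adapts the argument of Nechiporuk, Mehlhorn, and Pippenger for rectifier networks (see \cite{JS13}). Each path is cut at the edge where its sources begin to outnumber its targets.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $t=\lfloor c\min(N,q^\kappa)\rfloor$, with $c$ small enough for the construction of the blocks and for Lemma~\ref{rank}. If $t<t_0$, then $\min(N,R)\le C$. Every input has an outgoing edge, so $\cost\ge N$, which suffices.

Otherwise $t\ge c\min(N,R)$. By Lemma~\ref{good}, with $t_0$ large, there are at least $cN/t$ good blocks with probability at least $0.99$. Fix such an outcome and any $\eps$-accurate scheme. All sums below are over good blocks.

For a vertex $v$, let $S_a(v)$ be the set of sources of block $a$ whose inputs reach $v$. Let $T_a(v)$ be the set of targets of block $a$ whose outputs are reachable from $v$. Put $m_a(v)=\min(|S_a(v)|,|T_a(v)|)$. The unique path from any source in $\bigcup_aS_a(v)$ to any target in $\bigcup_aT_a(v)$ passes through $v$. The corresponding submatrix of $\tilde A$ therefore has rank at most $k_v$. By Lemma~\ref{rank},
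\begin{equation}\label{vertex}
\sum_am_a(v)^2\le Ck_v^2 .
\end{equation}

Consider the path from a source of block $a$ to a target of the same block. At its first vertex $|S_a|=1\le|T_a|$, and at its last vertex $|T_a|=1\le|S_a|$. Let $v$ be the first vertex after the input at which $|T_a|\le|S_a|$, and let $u$ precede it. Then $m_a(u)=|S_a(u)|$ and $m_a(v)=|T_a(v)|$. Assign this pair of particles to the edge $u\to v$.

An edge receives at most $m_a(u)m_a(v)$ pairs from block $a$, and each block has $t^2$ pairs. By the Cauchy--Schwarz inequality and \eqref{vertex},
\[
cNt\le\sum_{u\to v}\sum_am_a(u)m_a(v)\le C\sum_{u\to v}k_uk_v=C\cdot\cost .\qedhere
\]
\end{proof}

\section{Optimal choice of the FMM parameters}\label{parameters}

For random particles, Theorem~\ref{main} shows that the choices of \S\ref{upper} are optimal among all schemes, up to a constant factor. They are:
\begin{itemize}
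\item a vicinity about $8^{1/d}$ cells wide, which still contains a bounded number of occupied cells;
\item an expansion order of about $1+d\log(1/\eps)$;
\item expansions formed only for groups with more particles than coefficients.
\end{itemize}
On Cantor products with $d\le1/\log(1/\eps)$, the cost per particle is then bounded independently of the accuracy. We do not determine the constants, so the theorem does not contradict the measurements of \cite{PD15} at fixed order and $1\le d\le3$.

\begin{example}[dimension does not order the costs]
Take four homotheties of ratio $4^{-1/d}$, with $0<d\le1$, centered at the vertices of a tetrahedron. However small $d$ is, $D=3$. For fixed $d$, small $\eps$, and $N\ge\log^2(1/\eps)$ random particles, the optimal Coulomb cost is of order $N\log^2(1/\eps)$, as for the solid cube. A segment has dimension 1, but its optimal cost is only of order $N\log(1/\eps)$.
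\end{example}

\begin{example}[two thresholds do not replace grouping]
Take $x_j=(b^j,0,0)\in{\cal C}_\gamma^3$, for $1\le j\le N$, with root cell $[0,1]^3$. Build the tree by the rule of \cite{PD15}, with any threshold and maximal depth, and use $r$ coefficients per expansion. Each subdivision of the cell at the origin separates at most one particle from the rest. If the leaf at the origin has $n$ particles, then $N-n$ nodes have two occupied children. Even when chains of single children are skipped, M2M and P2P cost at least
$$(N-n-C)r^2+n(n-1)\ge cN\min(N,r^2)$$
for $N\ge r^2$ large. The grouping of \S\ref{upper} costs ${\cal O}(Nr)$.
\end{example}

\begin{remark}
The lower bound also holds for the spectral norm at high accuracy. Let $A$ be the matrix of \eqref{sum}, with zero diagonal and $\operatorname{diam}E=1$. Its other entries are at least 1. By \eqref{regular}, with probability at least $0.99$ all distances exceed $(CN^2)^{-1/d}$, and then $\|A\|\le N(CN^2)^{s/d}$. If $\|\tilde A-A\|\le\delta\|A\|$ with $\delta\le(CN)^{-2-4s/d}$, the scheme is $\sqrt\delta$-accurate. For example, take $N$ uniform random particles in a cube, with $N$ large. With probability at least $0.98$, every ${\cal H}^2$-approximation of the Coulomb matrix with $\delta=N^{-4}$ has at least $cN\log^2N$ entries in its dense blocks.
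\end{remark}

\section{Conclusion}

We determined the optimal cost of schemes with dense operators and one path per pair of particles, for random particles on self-similar sets with the open set condition. A modified adaptive FMM attains this cost for every distribution on the set. The affine hull and the kernel fix the power $\kappa$ of $\log(1/\eps)$. Within the Cantor family, the dimension enters only through the product $d\log(1/\eps)$, up to constants that depend on the kernel alone.

The lower bound concerns independent particles, and we have not proved it for the deterministic Cantor grids. It also does not apply to general linear algorithms. It does show where any further asymptotic gain for random particles must come from: either structure inside the operators, such as fast transforms, or the use of several paths for one interaction.

\end{document}
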